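# MULTIPLE REGRESSION ON TWO OR MORE NORMAL PREDICTORS: ONE ESTIMATOR OF THE SLOPES WHICH DOMINATES LEAST SQUARES FOR EVERY BOWL-SHAPED LOSS

Claude

*Autonomous unpublished manuscript*

## SECTION 1. INTRODUCTION

A sample of size $n$ is drawn from a nonsingular $(p+1)$-variate normal distribution whose mean and covariance matrix are entirely unknown. One variable, $Y$, is regressed on the other $p$. We ask whether the least squares estimator $\hat\beta$ of the vector of slopes can be improved without first choosing a loss function. Section 2 contains the inequalities we need for a normal vector, and section 3 answers the question.

Stein [16] showed that $\hat\beta$ is inadmissible for one particular quadratic loss when $p\ge3$, and Baranchik [1], [2] found explicit better estimators. The report [1] also examines the James–Stein estimator of a normal mean one coordinate at a time, and notes that its gain in total risk must sometimes be paid for in individual coordinates. We shall see that in the regression problem nothing need be paid.

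Let $S$ be the residual sum of squares and $T$ the centered total sum of squares of $Y$, and put

$$\beta^*=\Big(1-\frac{cS}{T+Nn\bar Y^2}\Big)\hat\beta. \tag{1.1}$$

Suppose that $p\ge2$, $n\ge p+2$, and that $c>0$ is small enough and $N$ large enough, in terms of $n$ and $p$ alone. Theorem 1 states that, at every parameter point, $\beta^*-\beta$ is strictly more likely than $\hat\beta-\beta$ to lie in any symmetric convex set which has an interior and is not the whole space. Studentized sets are also allowed. Hence this one estimator

(i) dominates $\hat\beta$ for all symmetric bowl-shaped losses at once;

(ii) has a stochastically smaller absolute error for every slope and every linear combination of slopes; and

(iii) when used as the center, raises the coverage probability of every $t$ interval and every $F$ ellipsoid for the slopes, at every level.

For $p\ge3$ we deduce a stochastic improvement on the least squares estimator of the intercept, again with nothing known about the predictors. We then show that two features of the theorem are needed. If $p=1$ and $n\ge6$, $\hat\beta$ is admissible for squared error. If $p\ge2$ and $n\ge3p+1$, no function of the centered sums of squares and products improves even the mean squared error matrix of $\hat\beta$, although Baranchik's estimator with a small constant does so when $p+3\le n\le2p$. We do not compute numerical values for $c$ and $N$ in (1.1).

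## SECTION 2. SHRINKING A NORMAL VECTOR: THE PROBABILITY OF A SYMMETRIC CONVEX SET

### 2.1 Notation.

In this section $p\ge2$. A *body* is a closed convex set $D=-D$ in $\mathbb R^p$, other than $\mathbb R^p$, with nonempty interior. It may be unbounded. The standard normal distribution on $\mathbb R^p$ is $\gamma$, its density is $\varphi$, and $\varphi_1$ is the univariate density. The letter $K$ denotes finite constants which depend only on $p$, and in section 3 only on $n$ and $p$.

Fix a body $D$, a vector $\theta$ and a number $S>0$. Let $r$ be the radius of the largest ball about $0$ contained in $D$. For $x\in\mathbb R^p$ write

$$\xi=\theta+x,\qquad T=T(x)=S+|\xi|^2,\qquad T_0=1+S+|\theta|^2 .$$

Since $\sqrt{1+T}$ is a 1-Lipschitz function of $x$ and is at least 1,

$$(1+|x|)^{-2}\,T_0\le 1+T\le(1+|x|)^2\,T_0 . \tag{2.1.1}$$

If $x\sim\gamma$ and $\theta$ is estimated by $(1-c\psi(T))\xi$, the probability that the error lies in $D$ changes, to first order in $c$, by $c$ times

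$$I[\psi]=\int_D\operatorname{div}\big(\psi(T)\,\xi\,\varphi\big)\,dx=\int_D\big\{p\psi(T)+2|\xi|^2\psi'(T)-(\xi\cdot x)\psi(T)\big\}\varphi\,dx. \tag{2.1.2}$$

Lemma 4 makes this precise. A special part is played by the functions

$$\psi_0(t)=a_0+a_1t^{-1/2},\qquad a_0,a_1\ge0 . \tag{2.1.3}$$

Errors of approximation will be measured against

$$J=\psi_0(T_0)\,\gamma(D)\,e^{-r^2/16}. \tag{2.1.4}$$

We use the Prékopa–Leindler inequality [13]: if nonnegative measurable functions on a Euclidean space satisfy $h(\frac{u+v}2)\ge\sqrt{f(u)g(v)}$ for all $u,v$, then $\int h\ge(\int f\int g)^{1/2}$. It implies that marginals of log-concave functions are log-concave.

### 2.2 The first-order gain.

**Lemma 1.** *We always have $I[\psi_0]\ge0$. Suppose further that there are unit vectors $a,e_0$ with*

$$D\subset\{x:|a\cdot x|\le1\},\qquad e_0\cdot\theta=0,\qquad a\cdot e_0\ge\delta>0 .$$

*Then $I[\psi_0]\ge k\,\psi_0(T_0)\gamma(D)$, where $k>0$ depends only on $p$ and $\delta$.*

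**Proof.** By linearity it suffices to treat $\psi_0=1$ and $\psi_0=t^{-1/2}$. For a unit vector $e$ let $D_s=\{z\perp e: z+se\in D\}$, and let $\Lambda_e(s)$ be its standard normal measure in $e^\perp$. The function $\Lambda_e$ is even and log-concave, so $\nu_e=-d\Lambda_e$ is a nonnegative measure on $(0,\infty)$. If $w$ has a bounded continuous derivative, then

$$\int_D\operatorname{div}\big(w(e\cdot x)\,e\,\varphi\big)dx=\int\Lambda_e\,(w\varphi_1)'\,ds=\int\{w(u)-w(-u)\}\varphi_1(u)\,\nu_e(du). \tag{2.2.1}$$

Summing over any orthonormal basis $e_1,\dots,e_p$ gives

$$I[1]=\sum_i\int2u\,\varphi_1(u)\,\nu_{e_i}(du). \tag{2.2.2}$$

Next let $\tilde g=(g,g_0)$ be standard normal in $\mathbb R^{p+1}$, and put $\tilde\theta=(\theta,\sqrt S)$. Then

$$\xi/\sqrt T=\sqrt{\pi/2}\;E\big[g\operatorname{sgn}(\tilde g\cdot\tilde\theta+g\cdot x)\big].$$

Integrating first over $g_0$, which smooths the sign, and applying (2.2.1) with $e=g/|g|$, we get

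$$I[t^{-1/2}]=\sqrt{2\pi}\;E\Big[|g|\int 1\{|\tilde g\cdot\tilde\theta|<|g|u\}\,\varphi_1(u)\,\nu_e(du)\Big]. \tag{2.2.3}$$

This proves the first assertion.

For the second, the positive constants $k_i$ and those implied by $\asymp$ depend only on $p$ and $\delta$. Define a norm by

$$\|g\|_D^2=\gamma(D)^{-1}\int_D(g\cdot x)^2\varphi\,dx .$$

Taking $w(s)=s$ in (2.2.1) shows that $\|g\|_D\le|g|$.

Let $e$ be a unit vector with $a\cdot e\ge\delta/2$, and put $s_0=6/\delta$. Every point of the convex set $D_{s_0}$ has length at least 2. If $z,z'\in D_{s_0}$, then $(z-z')/2\in D_0$ and

$$\tfrac12\Big|\frac{z-z'}2\Big|^2=\frac{|z|^2+|z'|^2}4-\tfrac12\Big|\frac{z+z'}2\Big|^2\le\frac{|z|^2+|z'|^2}4-2 .$$

The Prékopa–Leindler inequality, applied to $D_{s_0}$, $-D_{s_0}$ and $D_0$ in the manner of Maurey [11], gives $\Lambda_e(s_0)\le e^{-2}\Lambda_e(0)$. Therefore

$$u_e=\sup\{s:\Lambda_e(s)\ge\tfrac12\Lambda_e(0)\}$$

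lies in $(0,s_0]$. By log-concavity, $\Lambda_e(u_e/2)\ge\Lambda_e(0)/\sqrt2$, and $\Lambda_e(s)\le2^{-s/u_e}\Lambda_e(0)$ for $s>u_e$. Hence

$$\nu_e\big((u_e/2,u_e]\big)\ge\Lambda_e(0)/5,\qquad \gamma(D)\asymp u_e\Lambda_e(0),\qquad\int s^2\Lambda_e\varphi_1\,ds\asymp u_e^3\Lambda_e(0).$$

In particular $u_e\asymp\|e\|_D$. Taking $e_1=e_0$ in (2.2.2) gives $I[1]\ge k_1\gamma(D)$.

Now let $\tilde g$ be within distance $\delta/4$ of $\tilde e_0=(e_0,0)$. Then $3/4\le|g|\le5/4$ and $a\cdot g/|g|\ge\delta/2$. So the bracket in (2.2.3) is at least $k_2\gamma(D)/\|g\|_D$, provided that

$$|\tilde g\cdot\tilde\theta|\le k_2\|g\|_D . \tag{2.2.4}$$

Write $\tilde g=\tilde z+s\tilde\theta/|\tilde\theta|$ with $\tilde z=(z,z_0)\perp\tilde\theta$, and note that $\tilde e_0\perp\tilde\theta$. Restrict the expectation to

$$|\tilde z-\tilde e_0|\le\delta/8,\qquad |s|\le k_3\|z\|_D\,T_0^{-1/2}.$$

If $k_3$ is small, then on this set $|\tilde g-\tilde e_0|\le\delta/4$, the ratio $\|g\|_D/\|z\|_D$ lies in $[\frac12,\frac32]$, and (2.2.4) holds because $|\tilde\theta|^2\le T_0$. The density of $\tilde g$ is bounded below there. Integration over $s$ cancels the factor $1/\|g\|_D$, and integration over $\tilde z$ gives $I[t^{-1/2}]\ge k_4T_0^{-1/2}\gamma(D)$. Q.E.D.

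### 2.3 Two bounds for errors.

**Lemma 2.** *Suppose that $\int_{\mathbb R^p}h=0$ and that, for some $b_1,b_2\ge0$,*

$$|h(x)|\le b_1\psi_0(T)\varphi(x)+b_2\psi_0(T_0)e^{-|x|^2/8}.$$

*Then $|\int_Dh|\le b_1I[\psi_0]+K(b_1+b_2)J$.*

**Proof.** First let $r\ge1$. Then $\gamma(D)\ge1/K$, and

$$\Big|\int_Dh\Big|\le\int_{|x|\ge r}|h|\le e^{-r^2/16}\int\{b_1\psi_0(T)+b_2\psi_0(T_0)\}e^{-|x|^2/16}dx .$$

By (2.1.1), $T^{-1/2}\le T_0^{-1/2}(1+|x|)(1+|\xi|^{-1})$. Since $|\xi|^{-1}$ is locally integrable for $p\ge2$, the last integral is at most $K(b_1+b_2)\psi_0(T_0)$, as required.

Now let $r<1$. Because $D/2\subset D$, a change of scale gives

$$\int_De^{-|x|^2/8}dx\le K\gamma(D). \tag{2.3.1}$$

As $I[1]\ge0$, it remains only to show that

$$\int_DT^{-1/2}\varphi\,dx\le I[t^{-1/2}]+KT_0^{-1/2}\gamma(D). \tag{2.3.2}$$

By (2.1.2), $I[t^{-1/2}]\ge\int_D(T^{-1/2}-x\cdot\xi/\sqrt T)\varphi\,dx$. Since $D$ is symmetric, $x\cdot\xi/\sqrt T$ may be replaced by its even part. The unit vectors in the directions $(\theta\pm x,\sqrt S)$ differ by at most $\min(2,\,4|x|/\sqrt{T_0-1})$. So the even part is at most $K(1+|x|^2)T_0^{-1/2}$, and (2.3.2) follows from (2.3.1). Q.E.D.

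**Lemma 3.** *If $\chi$ is continuously differentiable and $|\chi(t)|+t|\chi'(t)|\le\sqrt t\,\psi_0(t)$ for all $t>0$, then $|I[\chi]|\le K\sqrt{T_0}\,J$.*

**Proof.** Put $T_\pm=T(\pm x)$ and $b=(1+|x|)\sqrt{T_0}\,\psi_0(T_0)$. By (2.1.1), $|\chi(t)|+t|\chi'(t)|\le b$ for $t\le\max T_\pm$. In (2.1.2) the terms $p\chi$, $2|\xi|^2\chi'$ and $|x|^2\chi$ are therefore bounded by $K(1+|x|^2)b$. The remaining term, $(\theta\cdot x)\chi(T)$, has even part

$$\tfrac18(T_+-T_-)\{\chi(T_+)-\chi(T_-)\}. \tag{2.3.3}$$

We have $|\sqrt{T_+}-\sqrt{T_-}|\le2|x|$. If $\max T_\pm\le4\min T_\pm$, then $(T_+-T_-)^2\le36|x|^2\min T_\pm$, and we use the bound on $\chi'$. Otherwise $\max T_\pm\le16|x|^2$, and we use the bound on $\chi$. In both cases (2.3.3) is at most $K|x|^2b$ in absolute value.

The even part of the integrand of $I[\chi]$ has integral zero over $\mathbb R^p$. Apply Lemma 2 to it, with $b_1=0$ and $b_2=K\sqrt{T_0}$. Q.E.D.

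### 2.4 The second-order term.

**Lemma 4.** *Let $x\sim\gamma$, let $A\ge0$ be independent of $x$, and put $\psi(t)=E(t+A)^{-1}$. If $\psi\le K_1\psi_0$ and $0<c\le1/4$, then*

$$\Big|P\Big\{x-\frac{cS\,\xi}{T+A}\in D\Big\}-\gamma(D)-cS\,I[\psi]\Big|\le KK_1c^2S\big\{I[\psi_0]+e^{S/8}J\big\}.$$

**Proof.** Fix $A$, and put $f=S/(T+A)$ and $w=|\xi|^2/(T+A)$. Both lie in $[0,1]$. For $0\le s\le1/4$ let $\Phi_s(x)=x-sf\xi$. In terms of $\xi$ this is a radial map, with radial derivative $1-sf(1-2w)$ and tangential derivative $1-sf$. It is thus a diffeomorphism with Jacobian at least $(3/4)^p$. Let $q_s$ be the density of $\Phi_s(x)$, and set

$$f_s=\frac f{1-sf(1-2w)},\qquad \mathcal Lh=\partial_sh+\operatorname{div}(f_sh\,\xi).$$

For a smooth $u$ of compact support, $\partial_s\,u(\Phi_s)=-f_s\,\xi\cdot\nabla[u(\Phi_s)]$. Integration by parts therefore gives

$$(\partial_s^jq_s)(\Phi_s(x))\,\det\nabla\Phi_s(x)=\mathcal L^j\varphi(x),\qquad j=1,2 .$$

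In particular $\partial_sq_s=\operatorname{div}(f\xi\varphi)$ at $s=0$.

We have $\xi\cdot\nabla f=-2wf$ and $\xi\cdot\nabla w=2w(1-w)$. So $|(\xi\cdot\nabla)^jf_s|\le Kf$ and $|(\xi\cdot\nabla)^j\partial_sf_s|\le Kf^2$ for $j=0,1,2$. Also $\xi\cdot\nabla\varphi=-(\xi\cdot x)\varphi$ and $(\xi\cdot\nabla)^2\varphi=\{(\xi\cdot x)^2-\xi\cdot x-|\xi|^2\}\varphi$. With $v=\Phi_s(x)$, it follows that

$$|\partial_s^2q_s(v)|\le K(f^2+Q)\varphi(x),\qquad Q=f^2|\xi|^2(1+|x|^2).$$

We express this bound in terms of $v$. Note that $T(v)\le T(x)$, and that $|v-x|\le f|\xi|/4\le\sqrt S/8$. If $Q\le1$, then $|v|^2\le|x|^2+3$, so that $f^2\varphi(x)\le KS\varphi(v)/(T(v)+A)$. If $Q>1$, then $f^2\le Q$. Finally,

$$f^2|\xi|^2\le\frac{S^2}{T(x)+A}\le\frac{S(1+S)}{1+T(v)+A},\qquad(1+|x|^2)\varphi(x)\le Ke^{-|x|^2/3}\le Ke^{S/192}e^{-|v|^2/6}.$$

Hence, for every $v$,

$$|\partial_s^2q_s(v)|\le KS\Big\{\frac{\varphi(v)}{T(v)+A}+\frac{e^{S/8}e^{-|v|^2/6}}{1+T(v)+A}\Big\}.$$

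Average over $A$. By (2.1.1), $\psi_0(1+T(v))\le(1+|v|)\psi_0(T_0)$. Taylor's formula shows that

$$h=E\{q_c-\varphi-c\operatorname{div}(f\xi\varphi)\}$$

satisfies the hypotheses of Lemma 2 with $b_1=KK_1c^2S$ and $b_2=b_1e^{S/8}$. Since $Ef=S\psi(T)$, the integral $\int_Dh$ is the quantity to be bounded. Q.E.D.

## SECTION 3. MULTIPLE REGRESSION

### 3.1 The problem.

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent with a common nonsingular normal distribution, where $Z_i$ is $p\times1$ and $n\ge p+2$. Write

$$E(Y_i\mid Z_i)=\alpha+\beta'Z_i,\qquad\operatorname{Var}(Y_i\mid Z_i)=\sigma^2,\qquad\operatorname{Cov}Z_i=\Gamma .$$

All parameters, including $EZ_i$, are unknown. Put

$$T=\sum(Y_i-\bar Y)^2,\qquad U=\sum(Z_i-\bar Z)Y_i,\qquad V=\sum(Z_i-\bar Z)(Z_i-\bar Z)',$$

$$\hat\beta=V^{-1}U,\qquad S=T-U'V^{-1}U,\qquad R^2=1-S/T,\qquad M=SV^{-1}.$$

Inequalities between symmetric matrices refer to the positive semidefinite order.

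The closest earlier results are of three kinds.

*Random predictors and a fixed quadratic loss.* For $p\ge3$ and the loss $(d-\beta)'\Gamma(d-\beta)/\sigma^2$, estimators $f(R^2)\hat\beta$ better than $\hat\beta$ are given in [1], [2], [18]. The intercept can be improved when the mean of the predictors is known, as shown in [1] and in Brown's paper on the ancillarity paradox [5]. Spiess [15] improves a treatment coefficient when the treatment is known to be independent of three or more normal controls. Portnoy [12] and Berger [3] found related effects of nuisance coordinates in location problems.

*Many losses at once.* Hwang [9] and Brown and Hwang [6] study domination for all increasing functions of one given quadratic norm. They obtain it for multivariate $t$ errors when $p\ge3$, and for normal errors with certain fixed designs. Comparison on all symmetric convex sets is Sherman's ordering by peakedness [14].

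*Fixed designs.* Here each linear combination of $\hat\beta$ is admissible for squared error, so the mean squared error matrix cannot be improved everywhere; see [7] for the James–Stein estimator. Ridge regression improves that matrix only in a region depending on the ridge constant [19]. Leeb and Kabaila [10] prove that the usual confidence set for one or two coefficients is admissible. Thus each of (i)–(iii) of section 1 is impossible for a fixed design.

The use of $\bar Y^2$ in (1.1) goes back to an idea of Stein [17]: a sample mean gives one-sided information about a variance even when its expectation is unknown. Here that variance contains the term $\beta'\Gamma\beta$.

To treat losses and confidence sets together, call a family of bodies $C(M)$, indexed by the positive definite matrices, *regular* if

$$C(M_1)\subset\lambda\,C(M_2)\quad\text{whenever }\lambda\ge1\text{ and }\lambda^{-2}M_2\le M_1\le\lambda^2M_2 . \tag{3.1.1}$$

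The gauge of $C(M)$ is then jointly continuous in $M$ and its argument, so the events below are measurable. A constant family is regular. So is

$$C(M)=\{x:(Lx)'(LML')^{-1}Lx\le k\} \tag{3.1.2}$$

for any $k>0$ and any $L$ of full row rank, and so are finite intersections of regular families.

Rescaling $Y$ and transforming $Z$ linearly changes $\beta$, $\hat\beta$ and $\beta^*$ by the same linear map, and carries regular families into regular families. We may therefore compute at $\sigma=1$, $\Gamma=I$. Let $m=n-1$ and $\ell=m-p$. Write $V=GG'$, where $G$ is $V^{1/2}$ times an independent uniformly distributed orthogonal matrix, and put $|G|^2=\operatorname{tr}GG'$. The following are then independent:

- $G$, with density proportional to $|\det G|^{m-p}e^{-|G|^2/2}$;
- $S$, distributed as $\chi^2_\ell$;
- $x=G'(\hat\beta-\beta)$, with distribution $\gamma$;
- $A=Nn\bar Y^2$, distributed as $\tau^2(z+\mu)^2$, where $z$ is standard normal, $\mu$ is a constant, and $\tau^2=N(1+|\beta|^2)$.

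Put $\theta=G'\beta$ and $D=G'C(M)$. Then $T=S+|\xi|^2$, as in section 2, and

$$\hat\beta-\beta\in C(M)\iff x\in D,\qquad\quad \beta^*-\beta\in C(M)\iff x-\frac{cS\,\xi}{T+A}\in D . \tag{3.1.3}$$

### 3.2 Averaging over the mean and over the design.

The first lemma says that, whatever $\mu$ may be, averaging over $\bar Y$ brings the shrinkage factor close to the form (2.1.3).

**Lemma 5.** *Let $\psi(t)=E(t+A)^{-1}$. There is a function $\psi_0$ of the form (2.1.3), with $a_0,a_1>0$ depending on $\tau$ and $\mu$, such that $\psi\le K\psi_0$ and $\chi=\psi-\psi_0$ satisfies*

$$|\chi(t)|+t|\chi'(t)|\le K\tau^{-1}\sqrt t\,\psi_0(t),\qquad t>0 .$$

**Proof.** With $y=\sqrt t/\tau$ we have $\psi(t)=\pi\Pi(y)/(\tau^2y)$, where

$$\Pi(y)=\frac1\pi E\frac y{y^2+(z+\mu)^2}=\frac1\pi\int_0^\infty e^{-ys-s^2/2}\cos\mu s\,ds .$$

The last expression is smooth in $y\ge0$, and $\Pi(0)=\varphi_1(\mu)$. For a smooth, rapidly decreasing $g$,

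$$\mu^2\int_0^\infty g(s)\cos\mu s\,ds=-g'(0)-\int_0^\infty g''(s)\cos\mu s\,ds .$$

Taking $g=se^{-s^2/2}$ shows that $\mu^2\Pi'(0)\to1/\pi$ as $|\mu|\to\infty$. For $g=s^2e^{-ys-s^2/2}$ we have $g'(0)=0$, and $\int|g|$ and $\int|g''|$ are bounded uniformly in $y\ge0$. Hence $|\Pi''(y)|\le K/(1+\mu^2)$.

Let $b=\max\{\Pi'(0),\varphi_1(\mu)\}$. This equals $\Pi'(0)$ for large $|\mu|$, so

$$|\Pi'(0)-b|\le K\varphi_1(\mu),\qquad (1+\mu^2)^{-1}\le Kb .$$

Put $\Pi_0(y)=\varphi_1(\mu)+by$. Then $|\Pi'-\Pi_0'|\le K\Pi_0$, and by integration $|\Pi-\Pi_0|\le Ky\,\Pi_0$. With $\psi_0(t)=\pi\Pi_0(y)/(\tau^2y)$, this gives the bound on $\chi$. It also gives $\Pi\le K\Pi_0$ for $y\le1$. For $y\ge1$ we have $\Pi(y)\le y\Pi(1)\le Kby\le K\Pi_0(y)$. Q.E.D.

For a given design, the gain in Lemma 1 may be much smaller than the errors in Lemmas 3 and 4. The next lemma shows that this cannot happen on the average. With $\psi_0$ as in Lemma 5, define two nonnegative functions of $(G,S)$:

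$$H=S\,I[\psi_0],\qquad F=S\,J\,e^{(|G|^2+S)/8}.$$

**Lemma 6.** *If $p\ge2$ and the family $C$ is regular, then $0<EF<\infty$ and $EF\le K\,EH$.*

**Proof.** The first assertion holds because $0<J\le a_0+a_1$.

Consider matrices $B$ whose singular values lie in $[\frac12,1]$. For unit vectors $a$ and $\theta$, the vectors $B^{-1}a$ and $B'\theta$ are parallel only if $a$ is parallel to $BB'\theta$. Since $p\ge2$, some $B$ avoids this. By compactness of the product of two spheres, there are a finite set $\mathcal B$ of such matrices and a $\delta>0$, depending only on $p$, with the following property. For every unit $a$ and every $\theta$ there are $B\in\mathcal B$ and a unit vector $e_0$ such that

$$e_0\cdot B'\theta=0,\qquad e_0\cdot B^{-1}a\ge\delta\,|B^{-1}a| . \tag{3.2.1}$$

For fixed $B\in\mathcal B$ and $\lambda\in\{\frac12,\frac14,\dots\}$, make the substitution $(G,S)\to(\lambda GB,\lambda^2S)$ in the integral $EH$. The densities in section 3.1 give

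$$EH\ge(\lambda/2)^{pm}\lambda^\ell\;E\big[H(\lambda GB,\lambda^2S)\,e^{3(|G|^2+S)/8}\big].$$

Multiply by $\lambda$ and sum over $\lambda$ and $B$. We obtain

$$K\,EH\ge E\Big[e^{3(|G|^2+S)/8}\sum_{\lambda,B}\lambda^{pm+\ell+1}H(\lambda GB,\lambda^2S)\Big]. \tag{3.2.2}$$

For each $(G,S)$ we bound one term of the sum from below. A supporting hyperplane of $D$ at a boundary point nearest the origin gives a unit vector $a$ with $D\subset\{|a\cdot x|\le r\}$. Choose $B$ to satisfy (3.2.1), and choose $\lambda$ with $\frac14<\lambda(1+r)\le\frac12$. Mark with a dagger the quantities computed at $(\lambda GB,\lambda^2S)$. Then $\theta^\dagger=\lambda B'\theta$, $T_0^\dagger\le T_0$, and $M\le M^\dagger\le4M$. By (3.1.1),

$$\tfrac12\lambda B'D\subset D^\dagger\subset2\lambda B'D .$$

The first inclusion gives $\gamma(D^\dagger)\ge(\lambda/4)^p\gamma(D)$, because $\frac12\lambda B'$ is a contraction. The second gives $|B^{-1}a\cdot x|\le2\lambda r\le1$ on $D^\dagger$. Since $|B^{-1}a|\ge1$, Lemma 1 applies to $D^\dagger$ and $\theta^\dagger$, and

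$$H(\lambda GB,\lambda^2S)\ge K^{-1}\lambda^{p+2}S\,\psi_0(T_0)\,\gamma(D).$$

Insert this in (3.2.2). As $\lambda^{pm+\ell+p+3}\ge K^{-1}e^{-r^2/16}$, the lemma follows. Q.E.D.

### 3.3 An estimator of $\beta$ which is better for every bowl-shaped loss, when $p\ge2$.

**Theorem 1.** *Let $p\ge2$ and $n\ge p+2$. There are $c_0>0$ and $N_0<\infty$, depending only on $n$ and $p$, such that for $0<c\le c_0$ and $N\ge N_0$ the estimator (1.1) satisfies*

$$P\{\beta^*-\beta\in C(M)\}>P\{\hat\beta-\beta\in C(M)\}$$

*for every regular family $C$ and every value of the parameters.*

**Proof.** Let $\Delta$ be the difference of the two probabilities, conditionally on $(G,S)$. By (3.1.3) and Lemmas 4 and 5, for $c\le1/4$,

$$\Delta\ge cS\{I[\psi_0]+I[\chi]\}-Kc^2S\{I[\psi_0]+e^{S/8}J\}.$$

By Lemmas 3 and 5, $|I[\chi]|\le K\tau^{-1}\sqrt{T_0}\,J$. The unknown $\beta$ drops out of this factor, since

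$$\frac{T_0}{\tau^2}=\frac{1+S+|G'\beta|^2}{N(1+|\beta|^2)}\le\frac{1+S+|G|^2}N .$$

Therefore

$$\Delta\ge c\,\{(1-Kc)H-K(c+N^{-1/2})F\}.$$

Take $K$ large enough to serve also in Lemma 6, and let $Kc\le\frac12$. Then

$$E\Delta\ge c\,\Big\{\frac1{2K}-K(c+N^{-1/2})\Big\}EF ,$$

which is positive when $c+N^{-1/2}<1/(2K^2)$. Q.E.D.

Call a function $W\ge0$ on $\mathbb R^p$ *bowl-shaped* if each set $\{W\le t\}$ is convex and symmetric about $0$. It may depend on the parameters.

**Corollary.** *Under the conditions of Theorem 1, the following hold at every parameter point.*

(i) *$EW(\beta^*-\beta)\le EW(\hat\beta-\beta)$ for every bowl-shaped $W$. The inequality is strict if the right side is finite and $W$ is not almost everywhere constant. In particular, if $n\ge p+3$, the matrix*
$$E(\hat\beta-\beta)(\hat\beta-\beta)'-E(\beta^*-\beta)(\beta^*-\beta)'$$
*is positive definite.*

(ii) *$P\{|v'(\beta^*-\beta)|\le t\}>P\{|v'(\hat\beta-\beta)|\le t\}$ for all $v\ne0$ and $t>0$.*

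(iii) *The usual two-sided $t$ interval for $v'\beta$, the $F$ ellipsoid for any set of independent linear combinations of slopes, and any finite system of simultaneous two-sided $t$ intervals for such combinations all have strictly greater coverage probability when centered by means of $\beta^*$.*

**Proof.** For (i), write $EW=\int_0^\infty P\{W>t\}\,dt$. Both errors have densities, so boundaries of convex sets, and convex sets without interior, have probability zero. If $W$ is not almost everywhere constant, the closure of $\{W\le t\}$ is a body for an interval of values of $t$. Part (ii) is the case of a fixed slab. Part (iii) is the case of (3.1.2) and its intersections. Q.E.D.

The summary of [16] in [1, section 3.1] lists $\hat\beta$ as admissible for the loss $(d-\beta)'\Gamma(d-\beta)/\sigma^2$ when $p=2$ and $n\ge6$. By (i), this cannot hold when the means are unknown and estimators may use $\bar Y$. We take that statement to refer to the problem with known means.

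### 3.4 The intercept and the regression function at a point, when $p\ge3$.

The proof of Theorem 1 used only two facts about the data. The statistics $T,U,V$ form a Wishart matrix with at least $p+1$ degrees of freedom. The variable $\sqrt n\,\bar Y$ is independent of them and normal, with arbitrary mean and with variance equal to the $Y$ entry of the Wishart scale matrix. Any variable with these properties can take its place.

**Theorem 2.** *Let $p\ge3$ and $n\ge p+2$, and fix $z_0\in\mathbb R^p$. Put $\eta_0=\alpha+\beta'z_0$ and $\hat\eta_0=\bar Y+\hat\beta'(z_0-\bar Z)$. There is an estimator $\eta_0^*$ such that*

$$P\{|\eta_0^*-\eta_0|\le t\}>P\{|\hat\eta_0-\eta_0|\le t\}$$

*for all $t>0$ and all values of the parameters.*

**Proof.** The quantities $\bar Z$, $\bar\varepsilon=\bar Y-\alpha-\beta'\bar Z$ and $(T,U,V)$ are independent. Condition on $\bar Z$. Make a linear change of predictors, measurable in $\bar Z$, after which $\beta'(z_0-\bar Z)$ is the first slope $\beta_1$.

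Regard $T,U,V$ as the sums of squares and products of $n-1$ independent normal vectors with mean zero, and condition also on their last coordinates. The residual sums of squares and products of the other variables, after regression on the last predictor, form a Wishart matrix with $n-2$ degrees of freedom. Its population and sample regression vectors are $(\beta_1,\dots,\beta_{p-1})$ and $(\hat\beta_1,\dots,\hat\beta_{p-1})$. The variable $U_p/\sqrt{V_{pp}}$ is independent of this matrix and normal, and its variance is that of $Y$ given the last predictor.

Theorem 1, with $(n-1,p-1)$ in place of $(n,p)$, now gives an estimator $\beta_1^*$ satisfying part (ii) of the Corollary. Put $\eta_0^*=\bar Y+\beta_1^*$. The two errors to be compared are $\bar\varepsilon+(\beta_1^*-\beta_1)$ and $\bar\varepsilon+(\hat\beta_1-\beta_1)$. Since $\bar\varepsilon$ is an independent centered normal variable, $P\{|\bar\varepsilon+u|\le t\}$ is strictly decreasing in $|u|$, and the result follows. Q.E.D.

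### 3.5 The need for two predictors and for the sample mean.

The following result is of the kind proved in [16]. We include a proof, by Blyth's method [4], to cover estimators which use the sample means.

**Proposition.** *If $p=1$ and $n\ge6$, then $\hat\beta$ is admissible for squared error.*

**Proof.** Suppose that $\hat\beta+g$ is everywhere at least as good. Take $Z_i$ standard normal and $\sigma=1$, and let $\vartheta=(\alpha,\beta)$ vary. Then $E_\vartheta g^2$ is bounded, and $E_\vartheta g^2\le-2E_\vartheta[(\hat\beta-\beta)g]$.

The derivative of the log likelihood with respect to $\vartheta$ in the direction $v=(-\bar Z,1)/V$ is $\hat\beta-\beta$. Also $E|v|^2<\infty$, because $n\ge6$. Multiply the inequality by $u(\vartheta)^2$, where $u$ is smooth with compact support, and integrate by parts in $\vartheta$. The Cauchy–Schwarz inequality gives

$$\int u^2E_\vartheta g^2\,d\vartheta\le16\,E|v|^2\int|\nabla u|^2d\vartheta .$$

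In the plane the last integral can be made arbitrarily small with $u=1$ on the unit disk. Hence $g=0$ almost everywhere. Q.E.D.

We turn to estimators which do not use the sample means. Whether they can improve all linear combinations together depends on the sample size.

**Theorem 3.** *Let $p\ge2$.*

(i) *If $p+3\le n\le2p$, then Baranchik's estimator $\big(1-c\frac{1-R^2}{R^2}\big)\hat\beta$, with*
$$0<c<\frac{2(2p-n+1)}{(n-p-2)(n-p+1)},$$
*has everywhere smaller mean squared error than $\hat\beta$ for every nonzero linear combination of the slopes.*

(ii) *If $n\ge3p+1$, an estimator $\tilde\beta(T,U,V)$ whose mean squared error matrix is everywhere at most that of $\hat\beta$ equals $\hat\beta$ almost surely.*

**Proof.** Let $V$ be Wishart with identity scale matrix and any real number $k>p+1$ of degrees of freedom. The variable $1/(V_{11}(V^{-1})_{11})$ is independent of $V_{11}$ and has the beta distribution with parameters $\frac{k-p+1}2,\frac{p-1}2$. By this and symmetry, $E(V^{-1}\mid V_{11})$ is diagonal, with first entry

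$$\rho_k/V_{11},\qquad\rho_k=\frac{k-2}{k-p-1}. \tag{3.5.1}$$

(i) Here $p\ge3$. Take $\sigma=1$, $\Gamma=I$, and $\beta$ a multiple of the first coordinate vector $e_1$. Put $b=4+c(\ell+2)$. The condition on $c$ says that $4<b<2\rho_m$, and $\rho_m\le p$. Given $G$, the estimator of $\theta$ is $(1-cS/|\xi|^2)\xi$. By integration by parts, its mean squared error matrix differs from $I$ by

$$c\ell\,E\{-2|\xi|^{-2}I+b\,|\xi|^{-4}\xi\xi'\}.$$

We evaluate this by the Poisson method of [1, section 2.4] and transform back to $\beta$. If $\kappa$, given $V$, is Poisson with mean $|\beta|^2V_{11}/2$, the difference of the two mean squared error matrices is

$$c\ell\;E\,\frac{(b-2p-4\kappa)V^{-1}+2b\kappa\,e_1e_1'/V_{11}}{(p+2\kappa)(p+2\kappa-2)} .$$

This matrix is diagonal, and its diagonal entries after the first are negative. By (3.5.1), the numerator of the first entry may be replaced by $\{\rho_m(b-2p)+2\kappa(b-2\rho_m)\}/V_{11}$, which is also negative.

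(ii) We shall average $\tilde\beta$ over the full linear group. Giving up some degrees of freedom provides a weight which makes this average converge. Take $\sigma=1$ and regard $\tilde\beta$ as a function of $(\hat\beta,V,S)$. Put

$$k=2p+\tfrac12,\qquad w(V)=(\det V)^{(m-k)/2}e^{-\operatorname{tr}V/2}.$$

The Wishart density with $m$ degrees of freedom and scale $(\Gamma^{-1}+I)^{-1}$ is proportional to $w$ times the Wishart density with $k$ degrees of freedom and scale $\Gamma$.

For the rest of the proof let $V=GG'$ have $k$ degrees of freedom and identity scale, with $x$ and $S$ distributed as before. For nonsingular $L$ put $\tilde\beta_L=L'\tilde\beta(L'^{-1}\hat\beta,LVL',S)$. Apply the hypothesis at scale $((LL')^{-1}+I)^{-1}$ and slope $L'^{-1}\beta$, to the linear combination with coefficients $Lv$. It gives

$$E\big[w(LVL')\{v'(\tilde\beta_L-\beta)\}^2\big]\le E\big[w(LVL')\,v'V^{-1}v\big].$$

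Since $m-k>p-1$, the Haar measure $dL$ of the linear group can be normalized so that $\int w(LL')\,dL=1$. Integrate the inequality with respect to $dL$, and for fixed $G$ substitute $L=L_0G^{-1}$. With $a=G^{-1}v$, we obtain

$$E\{a'(d-\theta)\}^2\le E|a|^2,\qquad d=L_0'\,\tilde\beta(L_0'^{-1}\xi,\,L_0L_0',\,S), \tag{3.5.2}$$

for all $\beta$ and $v$. Here $L_0$ is independent of the data and has density $w(L_0L_0')$.

Thus $d$ is a randomized estimator of $\theta$ based on $\xi\sim N(\theta,I)$. By (3.5.2) it has a finite second moment for almost every $\theta$. The natural parameter set of an exponential family is convex, so this holds for every $\theta$. The law of $L_0$ is unchanged by orthogonal multiplication on the right, so the mean of $d$ is orthogonally equivariant. It therefore has the form $(1-g(|\theta|^2))\theta$, with $g$ smooth on $(0,\infty)$ and bounded near $0$. Differentiating the mean with respect to $\theta$, we find

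$$E\big[\{a'(d-\theta)\}^2\mid G\big]-|a|^2=-2g|a|^2-4g'\,(a'\theta)^2+E\big[\{a'(d-\xi)\}^2\mid G\big], \tag{3.5.3}$$

where $g$ and $g'$ are evaluated at $|\theta|^2$. The last term is at least $g^2(a'\theta)^2$, and by (3.5.2) its expectation is at most $4E|a|^2$.

Take $v=e_1$ and $\beta=\sqrt u\,e_1$, and write $q=V_{11}\sim\chi^2_k$ and $\rho=\rho_k$. Note that $\rho<2$. From (3.5.1)–(3.5.3),

$$2\rho\,E\frac{g(uq)}q+4u\,Eg'(uq)\ge u\,Eg(uq)^2 . \tag{3.5.4}$$

The right side is finite. The first expectation converges absolutely because $Eq^{-2}<\infty$, and then the second does so by (3.5.3).

Put $h(u)=E[g(uq)/q]$. Writing these expectations as Laplace transforms in $1/u$ shows that $h'(u)=Eg'(uq)$, and that $h$ is bounded near $0$. Also $Eg(uq)^2\ge\epsilon h^2$, with $\epsilon=1/Eq^{-2}$. Hence $j(u)=u^{\rho/2}h(u)$ satisfies

$$j(0+)=0,\qquad 4j'\ge\epsilon\,u^{-\rho/2}j^2 .$$

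So $j$ is nonnegative and nondecreasing. If it were ever positive, we would have $(1/j)'\le-\frac\epsilon4u^{-\rho/2}$ from that point on. This is impossible, because $\int^\infty u^{-\rho/2}du=\infty$. Thus $h=0$, and $g=0$ by (3.5.4).

Now (3.5.2) and (3.5.3), for all $v$, give $d=\xi$ almost surely. Since $(L_0'^{-1}\xi,L_0L_0',S)$ has a positive density, $\tilde\beta=\hat\beta$ almost everywhere. Q.E.D.

### 3.6 Practical value and open questions.

The proof of Theorem 1 would yield a very small $c_0$ and a very large $N_0$, and we make no claim that the gain is appreciable. It tends to zero as $|EY_i|\to\infty$ with the covariance matrix fixed, so the infimum of each coverage probability remains at the nominal level. The estimator (1.1) also depends on the origin from which $Y$ is measured. Theorem 3 shows that, for $n\ge3p+1$, some use of the sample means cannot be avoided.

We have not determined whether a function of $(T,U,V)$ can improve the mean squared error matrix when $2p<n\le3p$, or whether Theorem 2 holds for $p=2$. The estimator in Theorem 2 depends on $z_0$, and we have not settled whether Theorem 1 has an analogue for the whole vector $(\alpha,\beta)$.
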